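# Stable Equilibria of Sparse Graphon Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field games on $L^p$ graphons were introduced to find equilibria on large sparse networks, above all power law networks. Their approximation guarantee exempts a small fraction of the agents, and this fraction may contain every hub. We ask which graphon equilibria remain valid once these agents are taken into account. The games have finitely many states, actions and time steps, bounded Lipschitz rewards and Lipschitz transitions, and the graphs have diverging average degree. We call an equilibrium *stable* if, along every graph sequence converging to the graphon, it is approximated by profiles in which all agents are nearly optimal, and if this persists for the remaining agents when a small fraction is frozen at arbitrary strategies.

For square integrable graphons, every equilibrium is stable. For graphons of finite rank, which include all power law graphons, an equilibrium is stable if and only if it is a limit of uniformly mixed approximate equilibria, and such an equilibrium always exists. This condition is a real restriction. For every degree exponent in $(2,3]$ we give a game with a strict graphon equilibrium whose opposite is, with high probability, the only Nash outcome on the sampled network. When transitions do not depend on the mean field, the characterization extends to graphons $w(\alpha)w(\beta)\kappa(\alpha,\beta)$ where $\kappa$ has $k$ bounded derivatives and $w\in L^{(k+2)/(k+1)}$ is bounded away from zero. The exponent is sharp: below it, two graph sequences with the same limit can have no limiting equilibrium in common.

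## 1 INTRODUCTION

Games with many interacting agents are hard to solve directly. Mean field games (Huang et al., 2006; Lasry and Lions, 2007) replace the population by a continuum, and graphon games let this continuum interact through a network (Caines and Huang, 2021; Cui and Koeppl, 2022; Parise and Ozdaglar, 2023). Bounded graphons cannot describe heavy-tailed degrees. Fabian et al. (2023) therefore formulated mean field games on the $L^p$ graphons of Borgs et al. (2019), with power law networks as the main application. Other limit objects have since been used for still sparser graphs (Fabian et al., 2024; Neuman and Tuschmann, 2026).

The purpose of a graphon mean field equilibrium (GMFE) is to describe the finite network. Under Lipschitz conditions, Fabian et al. (2023) show that a GMFE yields an $(\varepsilon,p)$-equilibrium, in which all but a fraction $p$ of the agents are $\varepsilon$-optimal. Other general results have the same form. Lacker and Soret (2023) treat all integrable kernels and obtain errors that vanish on average, while their uniform bounds need further regularity. Otsuka (2025), following Rokade and Parise (2023), characterizes the equilibria of static games on bounded graphons as limits of profiles in which most agents are nearly optimal. Amini et al. (2026) also work with $(\varepsilon,p)$-equilibria.

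An $(\varepsilon,p)$-equilibrium is a prediction only if the dissatisfied agents either stay put or do not matter. On a power law network neither is plausible. Suppose that agent $\alpha\in[0,1]$ has degree proportional to $\alpha^{-\gamma}$. The top fraction $s$ of the agents then holds a share $s^{1-\gamma}$ of all edge endpoints. If these agents change their behavior, a fraction of order $s^{(1-\gamma)/\gamma}$ of the population sees a change of order one. This fraction is $o(s)$ only when $\gamma<1/2$, that is, when the degree exponent $1+1/\gamma$ exceeds three. For exponents in $(2,3]$, each attempt to satisfy the dissatisfied agents can create more of them.

Cascades of this kind are well known. The exponent three is critical for bootstrap percolation (Amini and Fountoulakis, 2014; Fountoulakis et al., 2018). Infection arguments eliminate strict equilibria in games with incomplete information or local interaction (Rubinstein, 1989; Kajii and Morris, 1997; Morris, 2000). Our counterexamples use these ideas, and our stability notion follows the spirit of Kajii and Morris. On the positive side, Yau (2021) repairs the dissatisfied players of polymatrix games on Erdős–Rényi graphs, where the cascade dies out by itself.

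Our main tool is a way to stop the cascade when it does not die out. If ordinary agents give every strategy some probability, they can shift these probabilities slightly and cancel the aggregate effect of the deviating hubs. This leads to an exact selection criterion based on trembles. It is related to trembling-hand perfection (Selten, 1975; see Campi et al., 2026, for mean field games), but it asks only for approximate optimality.

For finite games with bounded Lipschitz rewards and Lipschitz transitions, on graphs of diverging average degree, our contributions are as follows:

(i) On square integrable graphons, every GMFE is stable. In particular, it is a limit of approximate Nash equilibria with no exceptional agent (Theorem 2).

(ii) On graphons of finite rank, including all power law graphons, the stable GMFEs are exactly the tremble-proof ones, and at least one exists (Theorems 1 and 3).

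(iii) On sampled power law graphs with exponent in $(2,3]$, a strict GMFE can be wrong about the equilibrium action of every agent (Theorem 4).

(iv) For transitions that do not depend on the mean field, we find the exact trade-off between smoothness and integrability under which the characterization holds for degree-corrected graphons (Theorem 5).

(v) In all the positive cases, solutions of the entropy-regularized game on a sufficiently fine discretization are close to approximate Nash equilibria for all agents (Theorem 6).

## 2 $L^p$ GRAPHONS

**Central Concepts.** Let $\mathcal I=[0,1]$ with Lebesgue measure $\lambda$. The symbol $|\cdot|$ denotes the $\ell^1$ norm of a finite vector. A *graphon* is a symmetric, nonnegative, integrable function $W$ on $\mathcal I^2$. It acts on functions by $(Wf)(\alpha)=\int W(\alpha,\beta)f(\beta)\,\mathrm d\beta$. The cut norm of an integrable kernel $K$ is $\|K\|_\square=\sup_{S,S'}|\int_{S\times S'}K|$. It satisfies $\|Kf\|_1\le4\|K\|_\square\|f\|_\infty$ for scalar $f$.

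Let $G_N$ be a simple graph on $\{1,\dots,N\}$ with adjacency matrix $A$ and normalization $\rho_N>0$, and put $d=N\rho_N$. Agent $i$ is identified with the interval $((i-1)/N,i/N]$. The normalized step graphon $K_N$ equals $A_{ij}/\rho_N$ on the product of the intervals of $i$ and $j$.

**Assumption 1.** $\|K_N-W\|_\square\to0$ and $d\to\infty$.

The random graph $\mathbf G(N,W,\rho)$ has positions $x_1<\dots<x_N$, obtained by sorting independent uniform points. Each edge $ij$ is present independently with probability $\min\{1,\rho W(x_i,x_j)\}$. If $\rho_N\to0$ and $N\rho_N\to\infty$, these graphs satisfy Assumption 1 almost surely (Borgs et al., 2019, Theorem 2.14).

**Structured Graphons.** A graphon has *finite rank* if $W(\alpha,\beta)=\sum_l\varphi_l(\alpha)\psi_l(\beta)$ for finitely many integrable $\varphi_l,\psi_l$. Examples are degree-corrected block models with integrable weights and the *power law graphons*
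$$W_\gamma(\alpha,\beta)=(1-\gamma)^2(\alpha\beta)^{-\gamma},\qquad 0<\gamma<1 .$$
Note that $W_\gamma\in L^2$ if and only if $\gamma<1/2$.

For an integer $k\ge0$, a graphon is *$k$-smooth with weight $w$* if
$$W(\alpha,\beta)=w(\alpha)w(\beta)\kappa(\alpha,\beta),$$
where $w$ is integrable, $\inf w>0$, and the functions $\kappa(\alpha,\cdot)$ are bounded in $C^k(\mathcal I)$ uniformly in $\alpha$. Such graphons generally have infinite rank.

## 3 MODEL

**Finite Agent Model.** We use the dynamics of Fabian et al. (2023). The state space $\mathcal X$ and the action space $\mathcal U$ are finite, with at least two actions, and time runs over $\mathcal T=\{0,\dots,T-1\}$. Initial states are independent with law $\mu_0$, and
$$X^i_{t+1}\sim P(\cdot\mid X^i_t,U^i_t,\mathbb G^i_t),\qquad \mathbb G^i_t=\frac1d\sum_jA_{ij}\delta_{X^j_t}.$$
Agent $i$ maximizes $J^N_i=\mathbb E\sum_{t\in\mathcal T}r(X^i_t,U^i_t,\mathbb G^i_t)$. Every game in this paper satisfies the following assumption.

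**Assumption 2.** The reward $r$ is bounded, and $r$ and $P$ are Lipschitz in $\mathbb G\in\mathbb R_+^{\mathcal X}$.

A *plan* is a deterministic Markov policy $a\in\mathcal A=\mathcal U^{\mathcal T\times\mathcal X}$. A *strategy* is an element of the simplex $\Delta=\mathcal P(\mathcal A)$, from which the agent privately draws a plan before play begins. Every randomized Markov policy is a strategy, namely a product distribution. Allowing all lotteries makes the game a finite game in mixed strategies.

The regret of agent $i$ in a profile $\sigma\in\Delta^N$ is
$$R^N_i(\sigma)=\max_{a\in\mathcal A}J^N_i(a,\sigma^{-i})-J^N_i(\sigma).$$

**Definition 1.** A profile is an *$(\varepsilon,p)$-NE* if at most $pN$ agents have regret above $\varepsilon$. It is an *$\varepsilon$-NE* if no agent does.

If $P$ does not depend on $\mathbb G$, the agents evolve independently. Each strategy can then be replaced by a Markov policy with the same laws of $(X_t,U_t)$, and no payoff changes. In that case an $\varepsilon$-NE gives a Markov-Nash equilibrium in the sense of Fabian et al. (2023) with $p=0$.

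**Mean Field Model.** A *field* is a sequence $g=(g_t)_{t\in\mathcal T}$ in $\mathbb R_+^{\mathcal X}$. Consider a single agent who follows plan $a$ and faces $g_t$ in place of $\mathbb G_t$. Let $m_t(a,g)$ be the law of its state at time $t$, and let $J(a,g)$ be its expected total reward. We extend both linearly in the first argument to $\mathbb R^{\mathcal A}$. The regret of a strategy $\pi$ is $R(\pi,g)=\max_aJ(a,g)-J(\pi,g)$.

A *profile* of the mean field model is a measurable map $\sigma:\mathcal I\to\Delta$. On a graphon $K$ it generates the fields $g=\Gamma_K\sigma$ defined by
$$g^\alpha_t=\int K(\alpha,\beta)\,m_t(\sigma^\beta,g^\beta)\,\mathrm d\beta.\tag{1}$$
Since $m_t$ depends only on $g_0,\dots,g_{t-1}$, this recursion has a unique solution.

**Definition 2.** A profile $\sigma$ is an *$\varepsilon$-GMFE* of $W$ if $R(\sigma^\alpha,(\Gamma_W\sigma)^\alpha)\le\varepsilon$ for almost every $\alpha$. A *GMFE* is a $0$-GMFE.

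Finite profiles are regarded as step functions on $\mathcal I$. Unless stated otherwise, profiles converge in the metric
$$D(\sigma,\sigma')=\sup_{y\in\mathcal I}\Big|\int_0^y(\sigma^\alpha-\sigma'^\alpha)\,\mathrm d\alpha\Big|\le\|\sigma-\sigma'\|_1 .$$
This metric induces the weak\* topology of $L^\infty$ on the set of profiles, which is compact.

**Mean Field Approximation.** All proofs are in the supplementary material. The first definition below concerns finite networks. The second concerns only the graphon game.

**Definition 3.** A GMFE $\sigma$ is *stable* if for every $\varepsilon>0$ there is $p>0$ such that the following holds along every graph sequence satisfying Assumption 1, for all large $N$. Whenever arbitrary strategies are prescribed for a set $Z$ of at most $pN$ agents, they extend to a profile $\tau$ with $D(\tau,\sigma)\le\varepsilon$ and $R^N_i(\tau)\le\varepsilon$ for every $i\notin Z$.

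Taking $Z=\emptyset$ shows that a stable GMFE is a limit of $\varepsilon_N$-NE with $\varepsilon_N\to0$, along every such graph sequence.

**Definition 4.** A profile $\sigma$ is *uniformly mixed* if there is $\eta>0$ with $\sigma^\alpha(a)\ge\eta$ for all $a$ and almost all $\alpha$. A GMFE is *tremble-proof* if it is a limit of uniformly mixed $\varepsilon_n$-GMFEs with $\varepsilon_n\to0$.

A tremble of size $\eta$ can move the field of an agent by $\eta$ times its normalized degree. This is why Definition 4 can be restrictive when degrees are unbounded.

**Theorem 1.** *Let $W$ be any graphon.*

*(a) Under Assumption 1, a profile is a GMFE if and only if it is a limit of $(\varepsilon_N,p_N)$-NE with $\varepsilon_N,p_N\to0$.*

*(b) A tremble-proof GMFE exists.*

*(c) Every stable GMFE is tremble-proof.*

Part (a) and the existence of a GMFE parallel results of Lacker and Soret (2023) and Otsuka (2025). Part (a) shows that $(\varepsilon,p)$-equilibria do not distinguish between GMFEs. For square integrable graphons no distinction is needed.

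**Theorem 2.** *If $W\in L^2$, every GMFE is stable.*

The next theorem is our central result. It needs no integrability beyond $L^1$, and the transitions may depend on the mean field.

**Theorem 3.** *If $W$ has finite rank, a GMFE is stable if and only if it is tremble-proof. In particular, every game has a stable GMFE on every power law graphon.*

The necessity of tremble-proofness is proved with frozen agents. The following result shows that a GMFE can also fail without them, on the random graphs for which the model was designed.

**Theorem 4.** *Let $\gamma\in[1/2,1)$. There is a game, in which the only relevant decision of each agent is to stay or to run, with the following properties.*

*(a) "Everybody stays" is a GMFE of $W_\gamma$, and in it every agent would lose $1/2$ by running.*

*(b) For every $\vartheta\in(0,1)$, the following holds on $\mathbf G(N,W_\gamma,N^{-\vartheta})$ with probability tending to one. In every $\varepsilon$-NE with $0\le\varepsilon\le1/8$, every agent runs with probability at least $1-4\varepsilon$.*

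By Theorem 1(a), "everybody stays" is still a limit of $(\varepsilon_N,p_N)$-NE. Theorems 2 and 4 together show that all GMFEs of all games on $W_\gamma$ are stable exactly when the degree exponent exceeds three.

Beyond finite rank, smoothness can replace integrability at an exact rate.

**Theorem 5.** *Let $k\ge0$ and $q_k=(k+2)/(k+1)$. Consider games in which $P$ does not depend on $\mathbb G$.*

*(a) If $W$ is $k$-smooth with weight in $L^{q_k}$, a GMFE is stable if and only if it is tremble-proof.*

*(b) There are a $k$-smooth graphon with weight in $L^q$ for all $q<q_k$, a game, a number $\varepsilon>0$ and two graph sequences satisfying Assumption 1, such that no profile is a limit point of $\varepsilon$-NE along both sequences. In particular, this game has no stable GMFE.*

For $k=0$, the graphon in (b) lies in $L^q$ for every $q<2$. Below $L^2$, the graphon alone therefore need not determine even one approximate Nash equilibrium of the network.

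## 4 LEARNING STABLE EQUILIBRIA

**Regularization.** A *smoothed best response of level $\zeta$* is a continuous map $B$ from fields to $\Delta$ such that $R(B(g),g)\le\zeta$ for all $g$ and $\inf_{g,a}B(g)(a)>0$. One example is the optimal entropy-regularized Markov policy at temperature $\zeta/(T\log|\mathcal U|)$, which is computed by soft backward induction (see Cui and Koeppl, 2021). Its probabilities are bounded below because $r$ is bounded. A *regularized equilibrium* of a graphon $K$ is a profile with $\sigma=B(\Gamma_K\sigma)$.

**Equivalence Class Method.** In practice, $W$ is replaced by a graphon $W_M$ with $M$ classes of agents, for instance its block average. The next theorem applies to any algorithm that solves the regularized $M$-class game.

**Theorem 6.** *Let the graphon and the game be as in Theorem 2, 3 or 5(a), and let $\|W_M-W\|_\square\to0$. Fix a smoothed best response of level $\zeta$ and $\varepsilon>0$. There is $M_0$ such that, under Assumption 1 and for all large $N$, every regularized equilibrium of every $W_M$ with $M\ge M_0$ is within $L^1$ distance $\varepsilon$ of a $(\zeta+\varepsilon)$-NE on $G_N$.*

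The regularization is fixed first, and the discretization is then refined. Without regularization, discretized equilibria can converge to an unstable GMFE, as the first example below shows.

## 5 EXAMPLES

**Bank Run.** This is the game of Theorem 4. Put $w(\alpha)=(1-\gamma)\alpha^{-\gamma}$, so that $\int w=1$, and define
$$f(y)=\min\{(1+y)/4,\ 3/4\},\qquad \bar f=\int w\,f(w)\,\mathrm d\lambda<\tfrac34 .$$
The horizon is $T=2$. All agents start in one state with reward zero and choose $u=0$ (stay) or $u=1$ (run). The next state is $(u,F)$, where the flag $F\in\{0,1\}$ equals one with probability $f(|\mathbb G_0|)$. These states are absorbing. The reward in state $(u,F)$ is
$$-\frac u2-(1-u)\min\Big\{1,\ L\,\mathbb G(u=1)+L\,\big|\mathbb G(F=1)-\bar f\,|\mathbb G|\big|\Big\},\tag{2}$$
where the constant $L$ depends only on $\gamma$. Staying is thus costly if neighbors run, or if the neighborhood has an unusual number of flags.

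On $W_\gamma$ we have $|g^\alpha_t|=w(\alpha)$ and $g^\alpha_1(F=1)=w(\alpha)\bar f$ for every profile, so the flag term vanishes. If nobody runs, staying pays $0$ and running pays $-1/2$. This proves Theorem 4(a). On the finite graph, the flag term makes some hubs run, and the run then spreads to everyone.

By Theorems 3 and 4, "everybody stays" is not tremble-proof. Deleting the flag term leaves the game on $W_\gamma$ unchanged, so this GMFE remains unstable. After the deletion, however, it is a strict equilibrium of every discretization $W_M$.

**Cyber Security.** In the homogeneous cyber security model of Fabian et al. (2023), the field enters only through $\min\{1,\mathbb G(x)\}$ for the two infected states $x$. With their parameters, each of these states has positive initial mass and persists with probability bounded away from zero. On $W_\gamma$, every profile therefore has fields $g^\alpha_t=w(\alpha)\nu_t$ with $\nu_t(x)\ge c$ for both states and a fixed $c>0$.

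On $[c,\infty)$ the map $y\mapsto\min\{1,w(\alpha)y\}$ is $(1/c)$-Lipschitz for every $\alpha$. Mixing a GMFE with a vanishing amount of the uniform strategy changes $\nu$ by $o(1)$, by Lemma 1 below. It hence changes all regrets by $o(1)$, uniformly in $\alpha$. Every GMFE of this model is thus tremble-proof, and by Theorem 3 it is stable for every $\gamma\in(0,1)$.

## 6 CONCLUSION

For the games considered here, the agents ignored by an $(\varepsilon,p)$-equilibrium are harmless on square integrable graphons. On power law networks with exponent at most three they can reverse the outcome, and the stable equilibria are exactly the tremble-proof ones. On general graphons below $L^2$ there may be no stable equilibrium.

Three questions remain open. Our repair uses Brouwer's theorem, so it gives neither an efficient algorithm for the strategies of the hubs nor a rate in $N$. Theorem 5(a) is not proved for transitions that depend on the mean field. Finally, unbounded rewards, such as a linear congestion cost, lie outside Assumption 2.

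# SUPPLEMENTARY MATERIAL

Section A states the intermediate results and derives Theorems 2, 3 and 5(a). Sections B to E prove the intermediate results. Sections F to I prove the remaining theorems.

## A OVERVIEW

By Assumption 2 and induction on $t$, there is a constant $C_0$, depending only on the game, such that $|J|,|J^N_i|\le C_0$ and
$$|m_t(\pi,g)-m_t(\pi,g')|\le C_0\sum_{t'<t}|g_{t'}-g'_{t'}|,\qquad |J(\pi,g)-J(\pi,g')|\le C_0|g-g'|\tag{3}$$
for all $\pi\in\Delta$. Regrets are therefore bounded by $2C_0$. They are affine and $C_0$-Lipschitz in the agent's own strategy, and $R$ is $2C_0$-Lipschitz in the field. We write $E_N$ for averaging over the $N$ agent intervals, so that $\|E_Nh-h\|_1\to0$ for every integrable $h$.

The first two lemmas connect the finite game to recursion (1).

**Lemma 1.** *Let $K_n$ be graphons with $\|K_n-W\|_\square\to0$. If $D(\sigma_n,\sigma_n')\to0$, then $\|\Gamma_{K_n}\sigma_n-\Gamma_W\sigma_n'\|_1\to0$.*

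**Lemma 2.** *Under Assumption 1 there are numbers $e^i_N\ge0$, depending only on the graph, its normalization and the game, such that $\frac1N\sum_ie^i_N\to0$ and*
$$\big|J^N_i(a,\sigma^{-i})-J(a,(\Gamma_{K_N}\sigma)^i)\big|\le e^i_N\qquad\text{for all }\sigma\in\Delta^N,\ i,\ a .$$

The positive results concern three cases:

- **(A)** $W\in L^2$.
- **(B)** $W$ has finite rank.
- **(C)** $P$ does not depend on $\mathbb G$, and $W$ is $k$-smooth with weight in $L^{q_k}$ for some $k\ge1$.

A *correction* is a bounded measurable function $\mathcal I\to\mathbb R^{\mathcal A}$ whose coordinates sum to zero. The next lemma stops the cascade. After a uniformly small correction, a deviation of size $s$ disturbs a set of agents of measure much smaller than $s$.

**Lemma 3.** *Assume (A), (B) or (C). Fix a profile $\sigma$ and $\delta>0$. For every sufficiently small $s>0$ there is a finite-dimensional space $\Theta$ of corrections, with $\Theta=\{0\}$ in case (A), such that the following holds. For every measurable $Z\subseteq\mathcal I$ with $\lambda(Z)\le s$, there is an affine map $b\mapsto c_b\in\Theta$ on the profiles $b$ with $\|b-\sigma\|_1\le2s$. It satisfies $\|c_b\|_\infty\le\delta$ and, whenever $b'=b-\mathbf 1_{Z^c}c_b$ is a profile,*
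$$\lambda\big(|\Gamma_Wb'-\Gamma_W\sigma|>\delta\big)\le s/8 .\tag{4}$$

A fixed point argument turns this into a statement about all agents.

**Proposition 1.** *Let $\sigma$ be an $\varepsilon_0$-GMFE. Assume either (A), or that $\sigma$ is uniformly mixed and (B) or (C) holds. For every $\varepsilon>0$ there is $p>0$ such that the following holds along every graph sequence satisfying Assumption 1, for all large $N$. Any strategies prescribed on a set $Z$ of at most $pN$ agents extend to a profile $\tau$ with*
$$\|\tau-\sigma\|_1\le\varepsilon\qquad\text{and}\qquad R^N_i(\tau)\le\varepsilon_0+\varepsilon\quad\text{for all }i\notin Z.$$

*Proof of Theorems 2, 3 and 5(a).* Theorem 2 is Proposition 1 in case (A) with $\varepsilon_0=0$. In the other two theorems, existence and necessity are Theorem 1(b) and (c). For sufficiency, approximate a tremble-proof GMFE within $\varepsilon/2$ by a uniformly mixed $(\varepsilon/2)$-GMFE, and apply Proposition 1 to the latter with accuracy $\varepsilon/2$. The case $k=0$ of Theorem 5(a) falls under (A). ∎

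## B PROOF OF LEMMA 1

We first note that
$$\sup_n\|h_n\|_\infty<\infty\ \text{ and }\ \|h_n\|_1\to0\quad\Longrightarrow\quad\|K_nh_n\|_1\to0.\tag{5}$$
Indeed, $\|(K_n-W)h_n\|_1\to0$ by the cut norm bound. Moreover $\|Wh_n\|_1\le\int(W\mathbf 1)|h_n|\to0$, because $W\mathbf 1$ is integrable.

Suppose that $\sigma_n\to\sigma$, and put $g^n=\Gamma_{K_n}\sigma_n$ and $g=\Gamma_W\sigma$. We show by induction on $t$ that $\|g^n_t-g_t\|_1\to0$. Write
$$g^n_t-g_t=K_n\big[m_t(\sigma_n,g^n)-m_t(\sigma_n,g)\big]+(K_n-W)\,m_t(\sigma_n,g)+W\,m_t(\sigma_n-\sigma,g).$$
The first term is zero for $t=0$. For $t>0$ it tends to zero in $L^1$ by (3), (5) and the induction hypothesis. The second term tends to zero by the cut norm bound. The third tends to zero at almost every $\alpha$, since $W(\alpha,\cdot)\in L^1$ and $\sigma_n\to\sigma$ weak\*. It is dominated by $2W\mathbf 1$, so it also tends to zero in $L^1$.

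In general, every subsequence has a further subsequence along which $\sigma_n$ and $\sigma'_n$ converge to a common limit. Applying the above to $(K_n,\sigma_n)$ and to $(W,\sigma'_n)$ proves the lemma. ∎

## C PROOF OF LEMMA 2

Fix $\sigma,i,a$ and put $g=\Gamma_{K_N}\sigma$. Draw the plans according to $(a,\sigma^{-i})$. For each agent $j$, construct a second process $\bar X^j$ with the same plan and initial state as $X^j$, but driven by the deterministic field $g^j$. Both processes make each transition by applying the inverse distribution function to the same fresh uniform variable.

The processes $\bar X^j$ are independent, and $\bar X^j_t$ has law $m_t(\sigma^j,g^j)$ for $j\ne i$. By the Lipschitz property of $P$, there is a constant $C$, depending only on the game, with
$$\mathbb P(X^j_t\ne\bar X^j_t)\le\min\Big\{1,\ C\sum_{t'<t}\mathbb E|\mathbb G^j_{t'}-g^j_{t'}|\Big\}.$$
Next, write $\mathbb G^j_t-g^j_t$ as
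$$\frac1d\sum_lA_{jl}\Big[\big(\delta_{X^l_t}-\delta_{\bar X^l_t}\big)+\big(\delta_{\bar X^l_t}-\mathbb E\delta_{\bar X^l_t}\big)+\big(\mathbb E\delta_{\bar X^l_t}-m_t(\sigma^l,g^l)\big)\Big].$$
By independence and the Cauchy–Schwarz inequality, the middle part has expected norm at most $\sqrt{|\mathcal X|\deg j}/d$. Only $l=i$ contributes to the last part. By induction, $\mathbb E|\mathbb G^j_t-g^j_t|\le z^j_t$, where the step functions $z_t$ are defined by
$$z_t=2K_N\min\Big\{1,\ C\sum_{t'<t}z_{t'}\Big\}+\sqrt{|\mathcal X|\,(K_N\mathbf 1)/d}+\frac2d .$$
These functions do not depend on $\sigma$, $i$ or $a$. Since $\|K_N\mathbf 1\|_1$ is bounded and $d\to\infty$, induction and (5) give $\|z_t\|_1\to0$.

Finally, compare the rewards collected along $X^i$ and $\bar X^i$. Since $r$ is bounded and Lipschitz, their expectations differ by at most $e^i_N=C'\sum_tz^i_t$, where $C'$ depends only on the game. ∎

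## D PROOF OF LEMMA 3

Put $g^*=\Gamma_W\sigma$ and $h=|b-\sigma|$. Then $0\le h\le2$ and $\|h\|_1\le2s$.

**Case (A).** Take $c_b=0$ and let $u_t=|(\Gamma_Wb)_t-g^*_t|$. By (1) and (3),
$$u_t\le Wh+C_0\sum_{t'<t}Wu_{t'} .$$
The operator $W$ is bounded on $L^2$, so $\sum_t\|u_t\|_2\le C\|Wh\|_2$ with $C$ independent of $s$ and $b$. Splitting $W$ at height $s^{-1/4}$ and using $\|h\|_2\le2\sqrt s$ gives
$$\|Wh\|_2\le2s^{3/4}+2\sqrt s\,\big\|(W-s^{-1/4})^+\big\|_2=o(\sqrt s).$$
By Chebyshev's inequality the left side of (4) is $o(s)$, uniformly in $b$.

**Case (B).** For a correction $\theta$, define
$$\Lambda\theta=\Big(\int\psi_l(\beta)\,m_t(\theta^\beta,g^{*\beta})\,\mathrm d\beta\Big)_{l,t}.$$
The field is frozen at $g^*$, so $\Lambda$ is linear. Its range $V$ is finite-dimensional. Since the $\psi_l$ are integrable,
$$\omega(s)=\sup\{|\Lambda\theta|:\ \|\theta\|_\infty\le2,\ \|\theta\|_1\le2s\}\to0\qquad(s\to0).$$

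Choose corrections $\theta_1,\dots,\theta_n$, bounded by one, whose images form a basis of $V$. Let $\Theta$ be their span. The vector $\Lambda(\mathbf 1_{Z^c}\theta_j)$ lies in $V$ and is within $\omega(s)$ of $\Lambda\theta_j$. For small $s$, the map $c\mapsto\Lambda(\mathbf 1_{Z^c}c)$ is therefore a bijection from $\Theta$ to $V$, and its inverse is bounded uniformly in $s$ and $Z$. Define $c_b$ by
$$\Lambda(\mathbf 1_{Z^c}c_b)=\Lambda(b-\sigma).$$
Then $c_b$ is affine in $b$, and $\|c_b\|_\infty\le C\omega(s)\le\delta$ for small $s$.

By construction $\Lambda(b'-\sigma)=0$. Hence $W\,m_t(b',g^*)=W\,m_t(\sigma,g^*)=g^*_t$ for every $t$. So $g^*$ solves (1) for $b'$, and uniqueness gives $\Gamma_Wb'=g^*$. The left side of (4) is zero.

**Case (C).** Put $v=s^{1/(k+2)}$. The exponent conjugate to $q_k$ is $k+2$, so Hölder's inequality gives
$$\int wh\le2\|w\|_{q_k}\,v .$$
Let $M$ be a constant to be chosen below. For small $s$, partition $\mathcal I$ into cells of equal length $\ell\in[Mv,2Mv]$.

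On a cell $S$ with left endpoint $\beta_S$, consider the monomials $e_j(\beta)=((\beta-\beta_S)/\ell)^j$ for $0\le j<k$. The matrix with entries $\ell^{-1}\int_{S\setminus Z}e_je_{j'}$ differs entrywise from the invertible matrix $(1/(j+j'+1))$ by at most $s/\ell$, which tends to zero with $s$. For small $s$ there is thus a unique $\mathbb R^{\mathcal A}$-valued polynomial $Q_S$ of degree less than $k$ with
$$\int_{S\setminus Z}Q_S\,e_j=\int_Sw\,(b-\sigma)\,e_j\qquad(0\le j<k).$$
It satisfies $\sup_S|Q_S|\le C_k\,\ell^{-1}\int_Swh$, with $C_k$ depending only on $k$. Its coordinates sum to zero, because those of $b-\sigma$ do.

Set $c_b=Q_S/w$ on each cell $S$. These functions are affine in $b$ and lie in a finite-dimensional space of corrections that does not depend on $Z$. They satisfy
$$\|c_b\|_\infty\le\frac{2C_k\|w\|_{q_k}}{M\inf w},\qquad\int w|c_b|\le C_k\int wh .$$
Choose $M$ so that the first bound is at most $\delta$.

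The function $w(b'-\sigma)$ has $L^1$ norm $O(v)$, and on every cell it is orthogonal to the polynomials of degree less than $k$. Subtracting from $\kappa(\alpha,\cdot)$ its Taylor polynomial on each cell gives
$$|W(b'-\sigma)(\alpha)|\le C\,w(\alpha)\,\ell^kv\le C'w(\alpha)\,v^{k+1}.$$
Since $m_t$ does not depend on the field, $|\Gamma_Wb'-g^*|\le T\,|W(b'-\sigma)|$. Finally, $w\in L^{q_k}$ implies $\lambda(w>y)=o(y^{-q_k})$ as $y\to\infty$. The left side of (4) is therefore $o(v^{(k+1)q_k})=o(v^{k+2})=o(s)$, uniformly in $b$ and $Z$. ∎

## E PROOF OF PROPOSITION 1

Fix $\delta\in(0,1)$ with $(3C_0+3)\delta\le\varepsilon$. In cases (B) and (C), let $\eta$ be a positive lower bound for the coordinates of $\sigma$. In case (A), put $\eta=1$. Apply Lemma 3 with $\delta\eta$ in place of $\delta$, and fix an admissible $s\le\delta$. Put $p=s/4$ and $\sigma_N=E_N\sigma$. Take $N$ so large that $\|\sigma_N-\sigma\|_1\le s$, and identify $Z$ with the union of its agents' intervals.

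**The domain.** Let $\mathcal C$ be the set of all $b\in\Delta^N$ that take the prescribed values on $Z$ and satisfy
$$b^i\ge\delta\sigma^i_N\ \text{ coordinatewise for }i\notin Z,\qquad\|b-\sigma_N\|_1\le s .$$
This set is compact and convex. It is nonempty, because changing $\sigma_N$ on $Z$ moves it by at most $2p$.

For $b\in\mathcal C$, the function $b'=b-\mathbf 1_{Z^c}c_b$ is a profile. In case (A) this holds because $c_b=0$. In the other cases, all coordinates of $b$ outside $Z$ are at least $\delta\eta\ge\|c_b\|_\infty$. Define the finite profile
$$\tau(b)=E_Nb'=b-\mathbf 1_{Z^c}E_Nc_b .$$
It is affine in $b$, takes the prescribed values on $Z$, and satisfies $|\tau(b)^i-b^i|\le\delta$ for all $i$.

Since $\Theta$ is finite-dimensional, $\|\tau(b)-b'\|_1\to0$ uniformly in $Z$, in the prescribed strategies and in $b$. Lemma 1 applies to every sequence of such choices, so with the same uniformity
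$$\|\Gamma_{K_N}\tau(b)-\Gamma_Wb'\|_1\to0 .\tag{6}$$

**Few agents are dissatisfied.** Let $\varrho_i(b)=R^N_i(\sigma^i_N,\tau(b)^{-i})$ be the regret of the default strategy $\sigma^i_N$ against $\tau(b)$. By Lemma 2 and (3), for almost every $\alpha$ in the interval of $i$,
$$\varrho_i(b)\le\varepsilon_0+2C_0|\Gamma_Wb'-\Gamma_W\sigma|(\alpha)+\Big[2e^i_N+C_0|\sigma_N-\sigma|(\alpha)+2C_0|\Gamma_{K_N}\tau(b)-\Gamma_Wb'|(\alpha)\Big].$$
By (6), the bracket tends to zero in $L^1$, uniformly. For large $N$ it exceeds $\delta$ only on a set of measure at most $s/8$. Put $\varepsilon_1=\varepsilon_0+(2C_0+1)\delta$. Together with (4), this gives
$$\#\{i:\ \varrho_i(b)>\varepsilon_1\}\le sN/4\qquad\text{for every }b\in\mathcal C.\tag{7}$$

**The fixed point.** Define
$$\chi_i(b)=\min\{1,\ (\varrho_i(b)-\varepsilon_1)^+/\delta\}.$$
Let $\pi^i(b)$ give plan $a$ a probability proportional to $\exp\big(\delta^{-1}\log|\mathcal A|\cdot J^N_i(a,\tau(b)^{-i})\big)$. This softmax strategy is continuous in $b$ and has regret at most $\delta$ against $\tau(b)^{-i}$. Let $\Phi(b)$ take the prescribed values on $Z$, and for $i\notin Z$ put
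$$\Phi(b)^i=\sigma^i_N+(1-\delta)\,\chi_i(b)\,\big(\pi^i(b)-\sigma^i_N\big).$$
The map $\Phi$ is continuous, and $\Phi(b)^i\ge\delta\sigma_N^i$ for $i\notin Z$. By (7), $\|\Phi(b)-\sigma_N\|_1\le2(p+s/4)=s$. Thus $\Phi$ maps $\mathcal C$ into itself, and Brouwer's theorem gives a fixed point $b$. Let $\tau=\tau(b)$.

**Regret at the fixed point.** Let $i\notin Z$. The strategy $b^i$ is a mixture of $\sigma^i_N$ and $\pi^i(b)$.

- If $\chi_i(b)<1$, both have regret at most $\varepsilon_1+\delta$ against $\tau^{-i}$, and so does $b^i$.
- If $\chi_i(b)=1$, then $b^i=\delta\sigma^i_N+(1-\delta)\pi^i(b)$ has regret at most $2C_0\delta+\delta\le\varepsilon_1$.

Replacing $b^i$ by $\tau^i$ adds at most $C_0\delta$. Hence $R^N_i(\tau)\le\varepsilon_0+(3C_0+2)\delta\le\varepsilon_0+\varepsilon$. Also $\|\tau-\sigma\|_1\le\delta+2s\le\varepsilon$. ∎

## F PROOF OF THEOREM 1

The regret $R$ is affine in the strategy and Lipschitz in the field. By Lemma 1, if $K_n\to W$ in cut norm and $\sigma_n\to\sigma$, then
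$$R(\sigma_n,\Gamma_{K_n}\sigma_n)\to R(\sigma,\Gamma_W\sigma)\quad\text{weak}^*.\tag{8}$$
By Lemma 2, for finite profiles $\sigma_N\to\sigma$ the step functions of the true regrets $R^N_i(\sigma_N)$ have the same limit. This also holds along subsequences.

**(a)** Regrets are nonnegative and bounded. A sequence of finite profiles therefore consists of $(\varepsilon_N,p_N)$-NE for some $\varepsilon_N,p_N\to0$ if and only if its average regret tends to zero. For a convergent sequence, this happens if and only if the limit is a GMFE. Every profile $\sigma$ is the limit of $E_N\sigma$, so (a) follows.

**(b)** Let $B$ be a smoothed best response of level $\zeta$. By Lemma 1 and bounded convergence, $\sigma\mapsto B(\Gamma_W\sigma)$ is a continuous map of the compact convex set of profiles into itself. By the Schauder–Tychonoff theorem it has a fixed point, which is a uniformly mixed $\zeta$-GMFE. Take a limit point as $\zeta\to0$. It is a GMFE by (8), and it is tremble-proof by construction.

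**(c)** Let $\sigma^*$ be stable. Fix $\varepsilon>0$, the corresponding $p$, an integer $j\ge\max\{1/p,1/\varepsilon\}$, and a graph sequence satisfying Assumption 1. Let $Z_N$ consist of the multiples of $j$, and prescribe the uniform strategy on it. Stability provides profiles $\tau_N$. Let $\sigma$ be a limit point, so that $D(\sigma,\sigma^*)\le\varepsilon$.

We have $\tau_N(a)\ge\mathbf 1_{Z_N}/|\mathcal A|$, and the regrets are at most $\varepsilon+2C_0\mathbf 1_{Z_N}$. Moreover $\mathbf 1_{Z_N}\to1/j$ weak\*. In the limit, $\sigma(a)\ge1/(j|\mathcal A|)$ and $R(\sigma,\Gamma_W\sigma)\le(1+2C_0)\varepsilon$ almost everywhere. Since $\varepsilon$ was arbitrary, $\sigma^*$ is tremble-proof. ∎

## G PROOF OF THEOREM 4

Part (a) was shown in Section 5. Write $\rho=N^{-\vartheta}$, $d=N^{1-\vartheta}$, $w_i=w(x_i)$ and $p_{ij}=\min\{1,\rho w_iw_j\}$. Constants depend only on $\gamma$, and "whp" means with probability tending to one.

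**The graph.** By Chernoff bounds and the law of large numbers, whp
$$\frac i{2N}\le x_i\le\frac{2i}N\quad\text{for all }i\ge\sqrt d,\qquad\sum_jw_j\le2N .$$
Condition on such positions, and put $c_0=(1-\gamma)^2/2$. Since $2\gamma\ge1$,
$$\rho w_i^2\ge\rho(1-\gamma)^2/x_i\ge c_0d/i\qquad(i\ge\sqrt d).$$
The weights decrease in $i$. For large $N$, the set $\mathcal K=\{1,\dots,\lfloor c_0d\rfloor\}$ is therefore a clique, and $p_{ij}\ge c_0d/i$ for $i\notin\mathcal K$ and $j<i$. Also $w\ge1-\gamma$ everywhere. Chernoff and union bounds now show that whp
$$\text{every }i\notin\mathcal K\text{ has at least }c_0d/2\text{ neighbors }j<i,\tag{9}$$
$$\deg j\ge\frac d4\min\{1/\rho,\ (1-\gamma)w_j\}\quad\text{for every }j.\tag{10}$$

**The flag term at the hubs.** The flag term of agent $i$ in (2) is $L|Y_i|$, where
$$Y_i=\frac1d\sum_jA_{ij}(F_j-\bar f).$$
Given the graph, the flags are independent and unaffected by strategies. With $y_j=f(\deg j/d)-\bar f$, the conditional mean and variance of $Y_i$ satisfy
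$$m_i=\frac1d\sum_jA_{ij}y_j,\qquad v_i\ge\frac{3\deg i}{16\,d^2}.$$

Put $n=\lfloor c_0d/34\rfloor$, and pair each $i\in(n,2n]$ with $i'=i+32n$. All paired agents lie in $\mathcal K$ and have weights within constant factors of $\rho^{-\gamma}$. In each pair, $x_i\le4n/N$ and $x_{i'}\ge16n/N$, so $\theta_i:=w_{i'}/w_i\le1/2$.

*Claim. There is a constant $c>0$ such that whp at least $n/2$ paired agents have $m_i^2+v_i\ge c^2$.*

The ratio $\rho^{-\gamma}/d$ is a power of $N$, so it is either always at least one or tends to zero. In the first case, (10) bounds $v_i$ below by a positive constant for every paired agent, and the claim follows.

In the second case, put $M_i=d^{-1}\sum_{j\ne i}p_{ij}y_j$. Let $y_j^{(i)}$ be $y_j$ computed after deleting the edges at $i$. The vector $y^{(i)}$ is independent of these edges, and $|y_j-y_j^{(i)}|\le1/d$ for $j\ne i$. Splitting $y_j$ accordingly and using $\sum_jp_{ij}\le2dw_i$ gives
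$$\mathbb E|m_i-M_i|\le\frac1d\Big(\sum_jp_{ij}\Big)^{1/2}+\frac2{d^2}\sum_jp_{ij}\le\sqrt{\frac{2w_i}d}+\frac{4w_i}d\to0,\tag{11}$$
uniformly over paired agents. For each pair,
$$M_{i'}-\theta_iM_i=\frac1d\sum_{j\ne i,i'}(p_{i'j}-\theta_ip_{ij})\,y_j+O(1/d).$$
With $\xi=\rho w_iw_j$, the coefficient of $y_j$ is $\min\{1,\theta_i\xi\}-\theta_i\min\{1,\xi\}$. It is nonnegative, and it vanishes unless $\xi>1$. If $\xi>1$, then $w_j$ exceeds a constant times $\rho^{\gamma-1}$, which tends to infinity. In that case (10) gives $\deg j\ge2d$, and so $y_j=3/4-\bar f$. For $j\in\mathcal K$ the coefficient equals $1-\theta_i\ge1/2$.

With $c_1=(3/4-\bar f)c_0>0$, it follows that $M_{i'}-\theta_iM_i\ge c_1/2-o(1)$. By (11) and Markov's inequality, whp at least half of the pairs have $m_{i'}-\theta_im_i\ge0.45\,c_1$. Each such pair contains an agent whose mean has absolute value at least $c_1/4$. This proves the claim.

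**These hubs run.** Fix a graph satisfying (9), (10) and the claim, and put $L=\max\{40/c,\ 200/c_0\}$. Consider an agent with $m_i^2+v_i\ge c^2$.

- If $v_i\le c^2/100$, then $|m_i|\ge0.99c$. Chebyshev's inequality gives $\mathbb P(|Y_i|<1/L)\le1/50$.
- Otherwise, since the centered summands of $Y_i$ are bounded by $1/d$, the Berry–Esseen theorem gives $\mathbb P(|Y_i|<1/L)\le8/(Lc)+O(1/d)\le1/4$ for large $N$.

In both cases the expected cost of staying is at least $3/4$, whatever the others do. Running costs $1/2$. In an $\varepsilon$-NE with $\varepsilon\le1/8$, the agent therefore runs with probability at least $1-4\varepsilon\ge1/2$.

**Everybody runs.** Suppose that an agent has at least $c_0d/70$ neighbors who each run with probability at least $1/2$. Their decisions are independent. For large $N$, Chebyshev's inequality gives $\mathbb G(u=1)\ge c_0/200\ge1/L$ with probability at least $3/4$. As before, this agent runs with probability at least $1-4\varepsilon$.

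This applies to every member of $\mathcal K$, because $n/2-1\ge c_0d/70$ for large $N$. By (9), it then applies to all other agents in increasing order of their index. ∎

## H PROOF OF THEOREM 5(b)

The construction embeds an infection chain in the style of Rubinstein (1989) in a smooth graphon. Define
$$h_m=2^{k+1}+1+m\quad(m=0,1,2),\qquad h_+=2^{k+1}+4,\qquad h_-=2^{k+1}+5,\qquad H=2^{k+1}+6 .$$

**The graphon.** Let $\phi:\mathbb R\to[0,1]$ be smooth, supported in $(1,2)$ and equal to one on $[5/4,7/4]$. For $j\ge1$ put $\phi_j(\alpha)=\phi(2^j\alpha)$, and choose an interval $I_j\subseteq\{\phi_j=1\}$ of length $2^{-(k+2)j}$. Let $w=2^{(k+1)j}$ on $I_j$, and let $w=1/(10H)$ outside all these intervals. Then $\int_{I_j}w=2^{-j}$, and $w\in L^q$ exactly for $q<q_k$.

Put $W(\alpha,\beta)=w(\alpha)w(\beta)\kappa(\alpha,\beta)$, where
$$\kappa(\alpha,\beta)=\sum_{j\ge1}2^{-kj}\big[\phi_j(\alpha)\phi_{j+1}(\beta)+\phi_{j+1}(\alpha)\phi_j(\beta)+c_j\phi_j(\alpha)\phi_j(\beta)\big].$$
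For $\alpha\in I_j$, the function $W(\alpha,\cdot)$ has mass $1/2$ on $I_{j+1}$, mass $c_j$ on $I_j$ and, if $j\ge2$, mass $2^{k+1}$ on $I_{j-1}$. Choose $c_j\in(0,H)$ so that these masses sum to $h_{j\bmod3}$. The remaining mass of $W(\alpha,\cdot)$ is at most $1/(10H)$ times this sum, and hence at most $1/10$.

The $\phi_j$ have disjoint supports, and their derivatives of order at most $k$ are $O(2^{kj})$. So $W$ is $k$-smooth.

**The game.** Let $T=2$ and $\mathcal U=\mathbb Z_3\times\{+,-\}$. We call the two components of an action its label and its sign. Agents start in a state with reward zero, and the next state is always the chosen action. Let $\chi$ be Lipschitz, equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. The reward in state $(m,\pm)$ is
$$\chi(|\mathbb G|-h_m)\,\big(2\pm Y_m/H\big)+\chi(|\mathbb G|-h_\pm)\,\mathbf 1_{\{m=0\}},$$
where $Y_m=\mathbb G(m+1,+)-\mathbb G(m+1,-)$. This reward is bounded and Lipschitz, and $P$ does not depend on $\mathbb G$.

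**The graph sequences.** For a multiple $n$ of three, obtain $W_n^\pm$ from $W$ as follows. Delete all products containing some $\phi_j$ with $j>n$, and replace $c_n$ by $h_\pm-2^{k+1}$. These graphons are bounded, and $\|W_n^\pm-W\|_1\to0$. An agent whose position lies in $I_j$ is said to have *level* $j$.

For fixed $n$, the graphs $\mathbf G(N,W_n^\pm,N^{-1/2})$ converge to $W_n^\pm$ in cut norm, and $\max_i|x_i-i/N|\to0$. Consider an agent of level $j\le n$, and count its neighbors in $I_{j-1}$, in $I_j$, in $I_{j+1}$ and elsewhere. By Chernoff and union bounds, with probability tending to one all these counts, divided by $d$, are within $1/100$ of the corresponding masses.

Let $n=n(N)\to\infty$ slowly enough, and select realizations with these properties. This gives two sequences $G_N^+$ and $G_N^-$ that satisfy Assumption 1 for $W$.

**The equilibria.** Let $\varepsilon=1/(100H)$, and consider an $\varepsilon$-NE on $G_N^+$. For an agent of level $n$, the value $|\mathbb G|$ is within $1/4$ of $h_+$. The action $(0,+)$ pays one and all others pay zero, so $(0,+)$ has probability at least $1-\varepsilon$.

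For an agent of level $j<n$, the value $|\mathbb G|$ is within $1/4$ of $h_m$, where $m=j\bmod3$. Actions with label $m$ pay at least one and all others pay zero. A wrong label thus has probability at most $\varepsilon$.

We show by downward induction that every agent of level $j\le n$ plays $(j\bmod3,+)$ with probability at least $0.95$. Assume this for level $j+1$, and consider $\mathbb EY_m$ for an agent of level $j$.

- Neighbors of level $j+1$ contribute at least $0.49\cdot0.9$.
- Neighbors of levels $j-1$ and $j$ enter only through wrong labels, and contribute at least $-H\varepsilon=-0.01$.
- All other neighbors contribute at least $-0.11$.

Hence $\mathbb EY_m\ge1/4$, and $(m,+)$ is better than $(m,-)$ by at least $1/(2H)$. The action $(m,-)$ therefore has probability at most $2H\varepsilon=0.02$. This completes the induction.

Every limit point along $G_N^+$ thus chooses the sign $+$ with probability at least $0.95$, almost everywhere on $I_1$. By symmetry, every limit point along $G_N^-$ chooses the sign $-$ there with probability at least $0.95$. No profile does both. ∎

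## I PROOF OF THEOREM 6

Let $\mathcal E$ be the set of regularized equilibria of $W$. Its elements are uniformly mixed $\zeta$-GMFEs.

Suppose that $\sigma_n$ is a regularized equilibrium of $K_n$, where $K_n\to W$ in cut norm. Along a subsequence, $\sigma_n\to\sigma$. By Lemma 1 and bounded convergence, $\sigma_n=B(\Gamma_{K_n}\sigma_n)$ converges in $L^1$ to $B(\Gamma_W\sigma)$. Hence $\sigma\in\mathcal E$, and the subsequence converges in $L^1$.

Taking $K_n=W$ shows that $\mathcal E$ is compact in $L^1$. Taking $K_n=W_{M_n}$ with $M_n\to\infty$ shows that there is $M_0$ such that, for $M\ge M_0$, every regularized equilibrium of $W_M$ is within $L^1$ distance $\varepsilon/3$ of $\mathcal E$.

Choose a finite $(\varepsilon/3)$-net in $\mathcal E$, and apply Proposition 1 to each of its points with accuracy $\varepsilon/3$ and $Z=\emptyset$. For all large $N$, each point of the net is then within $\varepsilon/3$ of a $(\zeta+\varepsilon)$-NE on $G_N$. The triangle inequality completes the proof. ∎
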